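\documentclass[a4paper,envcountsect,envcountsame]{llncs}
\usepackage{times,amsmath,amssymb,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PO}{\mathcal{P}}
\newcommand{\QO}{\mathcal{Q}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\cau}{\mathit{cau}}
\newcommand{\puts}{\mathrm{put}}
\newcommand{\takes}{\mathrm{take}}

\begin{document}

\title{Verification, Synthesis and Correction of the $c$-Partial-Order
Behavior of Bounded Nets via MSO Logic on Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of five theorems of de Oliveira Oliveira on bounded
$p/t$-nets and specifications in monadic second order (MSO) logic. The theorems
concern the \emph{$c$-behavior} of a net: the set of its finite partially
ordered runs whose Hasse diagram is a union of $c$ paths, under either the
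execution or the causal semantics. Given $c$, a finite set of transitions, a
bound $b$ on the tokens in a place and a bound $r$ on the copies of a place,
they provide algorithms for the following tasks.
\begin{enumerate}
\item \textbf{Verification:} test the $c$-behavior of a net and the
  corresponding models of a formula for disjointness and for both inclusions.
\item \textbf{Synthesis:} find a net with a minimal $c$-behavior containing
  those models.
\item \textbf{Safest Subsystem:} shrink the $c$-behavior of a net as far as
  possible while keeping its safe runs.
\item \textbf{Repair:} keep the safe runs while staying within a second
  specification.
\item \textbf{Contracts:} include the runs of one specification and exclude
  those of another.
\end{enumerate}
In tasks 2--5 the algorithm also decides whether a suitable net exists within
the bounds. The original proof rests on the theory of slice automata. Ours uses
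only the B\"uchi--Elgot--Trakhtenbrot theorem for finite words and Hall's
marriage theorem. It also shows that $c$ copies of each place suffice for the
$c$-behavior, so the bound $r$ may be dropped.
\end{abstract}

\section{Introduction}

\emph{Verification} compares a given system with a specification, and
\emph{synthesis} looks for a system that meets one. \emph{Correction} combines
the two: it replaces a faulty system by one that retains its good runs. De
Oliveira Oliveira \cite{dOO14} proved five theorems that solve such problems for
bounded place/transition nets, with runs modeled by partial orders and
specifications written in MSO logic. In this work we give a direct proof of all
five. We first describe the model, the earlier proof and our own, and then state
the theorems.

\paragraph{\textbf{Bounded Nets and their Runs:}}
A $p/t$-net is \emph{$b$-bounded} if no reachable marking has more than $b$
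tokens in a place. It is \emph{$(b,r)$-bounded} if, in addition, it has at most
$r$ copies of any place. Under the \emph{causal} semantics, a run orders its
events exactly as the passing of tokens dictates. Under the \emph{execution}
semantics, any extension of such an order is also a run. Copies of a place
matter for the causal semantics, because each copy can pass its tokens in a
different way. Section~\ref{sec:nets} has the formal definitions.

\paragraph{\textbf{$c$-Partial-Orders:}}
All partial orders are finite, labeled by a finite set $T$ of transitions, and
taken up to isomorphism. A \emph{Hasse edge} is a pair $u<v$ with no element in
between. A \emph{$c$-partial-order} is one whose vertices and Hasse edges can be
covered by $c$ directed paths of Hasse edges, which may overlap. We write
$\PO(c,T)$ for the set of all $c$-partial-orders. For $\sem\in\{\ex,\cau\}$, the
\emph{$c$-behavior} $\PO_\sem(N,c)$ of a net $N$ is the set of its runs that
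belong to $\PO(c,T)$.

\paragraph{\textbf{Monadic Second Order Logic:}}
MSO formulas are built from the atoms $x<y$, $x\in X$ and ``$x$ has label $t$''
by Boolean connectives and by quantification over vertices and sets of vertices.
For a sentence $\varphi$, we write $\PO(c,T,\varphi)$ for the set of its models
in $\PO(c,T)$.

\paragraph{\textbf{The Proof via Slices:}}
The proof in \cite{dOO14} cuts Hasse diagrams into pieces called slices, which
are read by automata. It draws on three earlier papers, for the construction of
slice automata from nets and of nets from slice automata \cite{dOO10}, for
transitive reduction and the closure properties of saturated slice languages
\cite{dOO12}, and for the translation of MSO logic with edge quantifiers into
slice automata \cite{dOO13}. The later papers on the MSO definability of causal
behavior \cite{dOO16} and on synthesis from causal specifications \cite{dOO22}
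also work with slice automata.

\paragraph{\textbf{The Proof via Words:}}
We use none of these results. Our argument has three steps.
\begin{enumerate}
\item Every word over a suitable alphabet denotes a $c$-partial-order, and every
  $c$-partial-order is denoted by some word. We represent a set of orders by the
  set of \emph{all} words that denote its members. Preimages commute with
  Boolean operations, so neither saturation nor transitive reduction is needed.
\item Along a word, the lifetime of a token is an interval. In a $b$-bounded
  net, the lifetimes of the tokens of one place are the maximal intervals of
  $2b$ sets of positions. A word formula can guess these sets, so $c$-behaviors
  are regular.
\item A computable finite list of nets realizes all $c$-behaviors of
  $(b,r)$-bounded nets. Synthesis and correction then reduce to verifying the
  nets in this list.
\end{enumerate}
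Several ingredients are borrowed. The words in Step~1 are read as Mazurkiewicz
traces \cite{DR95}. Evaluating MSO formulas on linearizations is a standard
method for traces \cite{Thomas90} and message sequence charts
\cite{Madhusudan01}. We describe runs by the token flows of Juh\'as, Lorenz and
Desel \cite{JLD05}. Step~2 is a variant of the token coloring of Avellaneda and
Morin \cite{AM13}, the work closest to ours in method.

In the statements below, $T$, the numbers $b,c\in\N$ and
$r\in\N\cup\{\infty\}$, and $\sem\in\{\ex,\cau\}$ are part of the input. All nets
are finite and have transition set $T$. For finite $r$ the results are those of
\cite{dOO14}, with the same numbering. The value $r=\infty$ means that the
number of copies of a place is unrestricted.

\subsection{Verification of Bounded $p/t$-Nets}

A sentence can describe the forbidden runs, the permitted runs or the required
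runs of a system. Each reading gives a decision problem.

\begin{theorem}[Verification]\label{thm:verification}
Given a $b$-bounded net $N$ and an MSO sentence $\varphi$, each of the following
is decidable.
\begin{enumerate}[i)]
\item $\PO_\sem(N,c)\cap\PO(c,T,\varphi)=\emptyset$.
\item $\PO_\sem(N,c)\subseteq\PO(c,T,\varphi)$.
\item $\PO(c,T,\varphi)\subseteq\PO_\sem(N,c)$.
\end{enumerate}
\end{theorem}

Avellaneda and Morin \cite{AM13} decide whether all processes of a bounded
vector addition system with states satisfy an MSO sentence. This is the
counterpart of (i) and (ii) for the causal semantics. Item (iii) also involves
orders that are not runs of $N$, and executions contain order relations that
come from no token. For these reasons our words encode the order independently
of any net.

\subsection{Synthesis from MSO Specifications}

Let $\PO\subseteq\PO(c,T)$. A $(b,r)$-bounded net $N$ is
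\emph{$c$-$\sem$-minimal for $\PO$} if $\PO\subseteq\PO_\sem(N,c)$ and no
$(b,r)$-bounded net $N'$ satisfies
$\PO\subseteq\PO_\sem(N',c)\subsetneq\PO_\sem(N,c)$.

\begin{theorem}[Synthesis]\label{thm:synthesis}
Given an MSO sentence $\varphi$, one can decide whether some $(b,r)$-bounded net
is $c$-$\sem$-minimal for $\PO(c,T,\varphi)$, and construct one if so.
\end{theorem}

Searching a finite set of candidate places is familiar from the theory of
regions \cite{BD98}. Here the search needs a justification, because
$b$-boundedness does not bound the weights of transitions that never fire.
Section~\ref{sec:finite} supplies it by showing that $c$ copies of a place
always suffice. We have not seen this bound stated before. It is what allows
$r=\infty$.

\subsection{Safest Subsystems}

If a net violates a safety requirement $\varphi$, one can look for a replacement
that keeps the safe runs, adds no run, and is minimal with these properties.

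\begin{theorem}[Safest Subsystem]\label{thm:safest}
Given a $b$-bounded net $N$ and an MSO sentence $\varphi$, one can decide
whether there is a $(b,r)$-bounded net $N'$ such that
\begin{enumerate}[i)]
\item $N'$ is $c$-$\sem$-minimal for $\PO(c,T,\varphi)\cap\PO_\sem(N,c)$, and
\item $\PO_\sem(N',c)\subseteq\PO_\sem(N,c)$,
\end{enumerate}
and construct one if so. If $N$ is $(b,r)$-bounded, then $N'$ always exists.
\end{theorem}

\subsection{Repair of Behaviors}

In the next problem new runs are allowed, provided that they satisfy a second
sentence $\psi$. It was modeled in \cite{dOO14} on the notion of program repair
of von Essen and Jobstmann \cite{EJ13}.

\begin{theorem}[Repair]\label{thm:repair}
Given a $b$-bounded net $N$ and MSO sentences $\varphi$ and $\psi$, one can
decide whether there is a $(b,r)$-bounded net $N'$ such that
\begin{enumerate}[i)]
\item $N'$ is $c$-$\sem$-minimal for $\PO(c,T,\varphi)\cap\PO_\sem(N,c)$, and
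\item $\PO_\sem(N',c)\subseteq\PO(c,T,\psi)$,
\end{enumerate}
and construct one if so.
\end{theorem}

\subsection{Synthesis from Contracts}

A contract consists of a sentence for the required runs and a sentence for the
forbidden ones. No initial net is given.

\begin{theorem}[Contracts]\label{thm:contracts}
Given MSO sentences $\varphi^{\mathit{yes}}$ and $\varphi^{\mathit{no}}$, one can
decide whether some $(b,r)$-bounded net $N$ satisfies
\[
\PO(c,T,\varphi^{\mathit{yes}})\subseteq\PO_\sem(N,c)
\quad\text{and}\quad
\PO(c,T,\varphi^{\mathit{no}})\cap\PO_\sem(N,c)=\emptyset .
\]
If so, one can construct such a net that is $c$-$\sem$-minimal for
$\PO(c,T,\varphi^{\mathit{yes}})$.
\end{theorem}

From now on we assume $c\ge1$ and count the empty order as a
$c$-partial-order.\footnote{For $c=0$ only the empty order remains, and the
proofs apply with $1$ in place of $c$ in Section~\ref{sec:finite}. To exclude
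the empty order, replace $\Sigma^*$ by $\Sigma^+$ in Section~\ref{sec:words}.}

\section{$p/t$-Nets and their Token Flows}\label{sec:nets}

We use the model of \cite{dOO14}. A \emph{place} $p$ consists of an initial
number of tokens $p_0\in\N$ and \emph{weights} $\puts_p(t),\takes_p(t)\in\N$ for
each $t\in T$. A \emph{net} is a pair $N=(P,T)$, where $P$ is a finite multiset
of places. Each transition must take tokens from some place and put tokens into
some place. Copies of a place count as different members of $P$.

A \emph{marking} is a map $m\colon P\to\N$, and the initial marking is
$p\mapsto p_0$. A transition $t$ is \emph{enabled} at $m$ if
$m(p)\ge\takes_p(t)$ for all $p$. Firing it gives the marking
$p\mapsto m(p)-\takes_p(t)+\puts_p(t)$. An \emph{occurrence sequence} is a
sequence of transitions that can be fired in turn from the initial marking. The
markings so obtained are the \emph{reachable} ones.

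\begin{definition}[Process \cite{GR83}]\label{def:process}
A \emph{process} of $N$ is a finite acyclic directed graph whose vertices are
\emph{conditions}, labeled by members of $P$, and \emph{events}, labeled by
transitions. Every edge joins a condition and an event, and every condition has
at most one incoming and at most one outgoing edge. Moreover, for each $p\in P$:
\begin{enumerate}
\item an event labeled $t$ has $\takes_p(t)$ immediate predecessors and
  $\puts_p(t)$ immediate successors labeled $p$;
\item exactly $p_0$ conditions labeled $p$ have no incoming edge.
\end{enumerate}
\end{definition}

The \emph{causal order} of a process is the reachability order on its events.
An \emph{execution} is a partial order that has the same labeled events as a
causal order and contains it. The sets $\PO_\cau(N,c)$ and $\PO_\ex(N,c)$
consist of the causal orders and of the executions of $N$ that lie in
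$\PO(c,T)$.

A condition is determined by its place, its producer and its consumer. We
therefore work with a reformulation in the style of \cite{JLD05}. Let $\ell$ be
a partial order with vertex set $V$. Add a least element $\bot$, which produces
the initial tokens, and a greatest element $\top$, which receives the unused
ones. For a vertex $v$ with label $t$, write $\puts_p(v)=\puts_p(t)$ and
$\takes_p(v)=\takes_p(t)$. Set $\puts_p(\bot)=p_0$.

\begin{definition}[Flow]\label{def:flow}
A \emph{$p$-flow} on $\ell$ is a multiset of pairs $(u,v)$ with $u<v$ in
$V\cup\{\bot,\top\}$, such that exactly $\puts_p(u)$ pairs start at each
$u\in V\cup\{\bot\}$ and exactly $\takes_p(v)$ pairs end at each $v\in V$.
\end{definition}

The next two propositions only unfold the definitions. Their proofs, and that of
Proposition~\ref{prop:words}, are in Appendix~\ref{app}.

\begin{proposition}\label{prop:flows}
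A partial order $\ell$ is an execution of $N$ if and only if there is a $p$-flow
$f_p$ on $\ell$ for every $p\in P$. It is a causal order of $N$ if and only if
such flows can be chosen so that every Hasse edge of $\ell$ occurs in one of
them.
\end{proposition}

\begin{proposition}\label{prop:markings}
Let $(f_p)_{p\in P}$ be flows on $\ell$. Number the vertices $1,\dots,n$ along a
linear extension, let $t_i$ be the label of $i$, and set $\bot=0$ and
$\top=n+1$. Then $t_1\cdots t_n$ is an occurrence sequence of $N$. For
$0\le i\le n$, the number of tokens in $p$ after $t_1\cdots t_i$ equals the
number of pairs $(u,v)$ of $f_p$ with $u\le i<v$.
\end{proposition}

\section{Regular Sets of $c$-Partial-Orders}\label{sec:words}

Let $\Sigma$ be the alphabet of all pairs $(t,I)$ with $t\in T$ and
$\emptyset\ne I\subseteq\{1,\dots,c\}$. Let $W=\#\Sigma^*$, where $\#$ is a start
marker. The positions of a word
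\[
w=\#\,(t_1,I_1)\cdots(t_n,I_n)
\]
are $0,1,\dots,n$. Write $i\lhd j$ if $1\le i<j\le n$ and
$I_i\cap I_j\ne\emptyset$, and let $\prec$ be the transitive closure of $\lhd$.
The word $w$ \emph{denotes} the partial order $\ell_w$ with vertices
$1,\dots,n$, order $\prec$ and labels $t_1,\dots,t_n$. The usual order of the
positions is a linear extension of $\ell_w$.

\begin{proposition}\label{prop:words}
$\{\ell_w\mid w\in W\}=\PO(c,T)$.
\end{proposition}

For $\PO\subseteq\PO(c,T)$, let $\lang(\PO)=\{w\in W\mid\ell_w\in\PO\}$. We call
$\PO$ \emph{regular} if $\lang(\PO)$ is a regular language. A regular set is
always given by a finite automaton for $\lang(\PO)$, and \emph{effectively
regular} means that such an automaton can be computed.

\begin{lemma}\label{lem:boolean}
Regular sets are effectively closed under intersection. Emptiness and inclusion
of regular sets are decidable.
\end{lemma}

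\begin{proof}
We have $\lang(\PO\cap\QO)=\lang(\PO)\cap\lang(\QO)$. The map $w\mapsto\ell_w$ is
onto $\PO(c,T)$ by Proposition~\ref{prop:words}. Hence $\PO$ is empty if and only
if $\lang(\PO)$ is, and $\PO\subseteq\QO$ if and only if
$\lang(\PO)\subseteq\lang(\QO)$. \qed
\end{proof}

\section{MSO Logic and Regular Sets}\label{sec:mso}

MSO formulas over words speak about positions, their linear order $<$ and the
letters they carry. We use the following classical result.

\begin{theorem}[B\"uchi, Elgot, Trakhtenbrot \cite{Buchi60,Elgot61,Trakh61}]
\label{thm:buchi}
From an MSO sentence over words on a finite alphabet, one can compute a finite
automaton that accepts exactly the nonempty finite words satisfying it.
\end{theorem}

Membership in $W$ and the relation $\lhd$ are first order definable. The
relation $x\prec y$ is defined by the MSO formula
\[
x<y\ \wedge\ \forall X\,\bigl[\bigl(x\in X\wedge
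\forall z\,\forall z'\,(z\in X\wedge z\lhd z'\rightarrow z'\in X)\bigr)
\rightarrow y\in X\bigr].
\]

\begin{lemma}[Specifications]\label{lem:spec}
For every MSO sentence $\varphi$, the set $\PO(c,T,\varphi)$ is effectively
regular.
\end{lemma}

\begin{proof}
In $\varphi$, restrict all quantifiers to nonzero positions, replace $<$ by
$\prec$, and read the label of a position from the first component of its
letter. The new sentence holds in $w\in W$ exactly when $\ell_w\models\varphi$.
Apply Theorem~\ref{thm:buchi}. \qed
\end{proof}

\begin{lemma}[Behaviors]\label{lem:behavior}
For every $b$-bounded net $N=(P,T)$ and each $\sem\in\{\ex,\cau\}$, the set
$\PO_\sem(N,c)$ is effectively regular.
\end{lemma}

\begin{proof}
Let $w\in W$ have positions $0,\dots,n$, and set $\bot=0$ and $\top=n+1$. We view
a pair $(u,v)$ with $u<v$ as the interval of positions
$[u,v)=\{u,\dots,v-1\}$. A \emph{block} of a set of positions is a maximal
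nonempty interval contained in it. Sets $Z_1,\dots,Z_{2b}$ of positions
\emph{describe} the multiset that has one pair $(u,v)$ for each $s$ and each
block $[u,v)$ of $Z_s$.

Suppose that $(f_p)_{p\in P}$ are flows on $\ell_w$. We claim that each $f_p$ is
described by $2b$ sets. Since $N$ is $b$-bounded,
Proposition~\ref{prop:markings} shows that every position lies in at most $b$
intervals of $f_p$, counted with multiplicity. Color these intervals in order of
their left endpoints. When $[u,v)$ is reached, any earlier interval that meets
it or is adjacent to it contains $u-1$ or $u$. There are at most $b+(b-1)$ such
intervals, so we can give $[u,v)$ a color in $\{1,\dots,2b\}$ that none of them
has. Let $Z_s$ be the union of the intervals of color $s$. These intervals are
disjoint and nonadjacent, so they are the blocks of $Z_s$. This proves the
claim.

By the claim and Proposition~\ref{prop:flows}, $\ell_w$ is an execution of $N$ if
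and only if there are sets $Z_{p,s}$, for $p\in P$ and $1\le s\le2b$, with the
following properties.
\begin{enumerate}[(a)]
\item For each $p$ and each position $x$, exactly $\puts_p(x)$ indices $s$
  satisfy $x\in Z_{p,s}$ and $x-1\notin Z_{p,s}$. (For $x=0$ the second
  requirement is void.)
\item For each $p$ and each position $x\ge1$, exactly $\takes_p(x)$ indices $s$
  satisfy $x-1\in Z_{p,s}$ and $x\notin Z_{p,s}$.
\item If $1\le x<y\le n$ and $[x,y)$ is a block of some $Z_{p,s}$, then
  $x\prec y$.
\end{enumerate}
Indeed, (a)--(c) say precisely that $Z_{p,1},\dots,Z_{p,2b}$ describe a $p$-flow
for each $p$. In the same way, $\ell_w$ is a causal order of $N$ if and only if
the sets can be chosen to satisfy one more property.
\begin{enumerate}[(a)]
\item[(d)] If $x\prec y$ and no $z$ satisfies $x\prec z\prec y$, then $[x,y)$ is
  a block of some $Z_{p,s}$.
\end{enumerate}
The numbers $\puts_p(x)$ and $\takes_p(x)$ depend only on the letter at $x$, and
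$s$ ranges over a fixed finite set. Hence (a) and (b) are first order
conditions. So is ``$[x,y)$ is a block of $Z$'', and $\prec$ is MSO definable.
Quantify the sets $Z_{p,s}$ existentially and apply Theorem~\ref{thm:buchi}.
\qed
\end{proof}

\section{Repeated Places and Large Weights}\label{sec:finite}

We now reduce the $(b,r)$-bounded nets to a finite list. This would be immediate
if $r$ were finite and all weights were required to be at most $b$. But a
transition that never fires may have arbitrary weights. Truncating them can make
different places equal, and so violate the bound $r$. We resolve this by showing
that one copy of a place is enough for each of the $c$ covering paths.

We use Hall's theorem \cite{Hall35}: a finite bipartite graph has a matching
that covers one of its sides if and only if every subset $X$ of that side has at
least $|X|$ neighbors. The count below is akin to the maximum flow arguments for
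token flows in \cite{JLD05,LJBDM09}.

\begin{lemma}[One Flow per Path]\label{lem:path}
Let $p$ be a place that has a flow on $\ell$, and let $Q$ be a directed path of
Hasse edges of $\ell$. Let $F$ be the set of edges of $Q$ that occur in at least
one $p$-flow on $\ell$. Then a single $p$-flow contains all of $F$.
\end{lemma}

\begin{proof}
Give each $u\in V\cup\{\bot\}$ a set of $\puts_p(u)$ \emph{outputs} and each
$v\in V$ a set of $\takes_p(v)$ \emph{inputs}. Join an output at $u$ to an input
at $v$ whenever $u<v$. A matching that covers all inputs yields a $p$-flow, in
which the unmatched outputs go to $\top$.

For each $(u,v)\in F$, match one output at $u$ to one input at $v$. This is
possible because $(u,v)$ occurs in a flow, and because the edges of a path have
distinct sources and distinct targets. Call the other inputs and outputs
\emph{free}. It remains to check Hall's condition for a set $X$ of free inputs.

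Let $D\subseteq V\cup\{\bot\}$ consist of the elements that lie strictly below
some vertex with an input in $X$. Let
\[
A=\{v\in V\mid\text{every }u<v\text{ belongs to }D\}.
\]
Then $D$ is downward closed, so $D\cap V\subseteq A$. All inputs in $X$ lie at
vertices of $A$, and the free neighbors of $X$ are the free outputs at $D$.

Say that a pair $(u,v)$ \emph{escapes} if $u\in D$ and $v\notin A$. Every pair
$u<v$ that ends in $A$ starts in $D$. So every $p$-flow has exactly
\[
\delta=\sum_{u\in D}\puts_p(u)-\sum_{v\in A}\takes_p(v)
\]
escaping pairs, and in particular $\delta\ge0$. For the same reason, if $e$
edges of $F$ escape, then
\[
|\{\text{free outputs at }D\}|-|\{\text{free inputs at }A\}|=\delta-e .
\]
An escaping edge leaves $D$, and a directed path leaves a downward closed set at
most once. Thus $e\le1$. If $e=1$, then the escaping edge occurs in some
$p$-flow, and so $\delta\ge1$. In both cases $\delta-e\ge0$, so $X$ has at least
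$|X|$ free neighbors. \qed
\end{proof}

\begin{lemma}[Finite List]\label{lem:list}
For every $(b,r)$-bounded net $N$ there is a $(b,\min(r,c))$-bounded net $N'$,
with all weights at most $b+c$, such that $\PO_\sem(N',c)=\PO_\sem(N,c)$ for both
semantics. There are finitely many nets with these bounds, and their list is
computable.
\end{lemma}

\begin{proof}
Call a weight \emph{large} if it exceeds $b$. Call two places \emph{alike} if
they become equal when every large weight is replaced by $b+1$. From each class
of alike places of $N$ keep $c$ members, or all members if there are fewer. In
the $i$-th kept member of the class, replace every large weight by $b+i$. The
result is a net $N'$ with the same classes as $N$ and with weights at most
$b+c$. In a class with a large weight, the kept places are now pairwise
different. Any other class consists of at most $\min(r,c)$ copies of one place.

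\emph{Occurrence sequences.} We show by induction that $N$ and $N'$ have the
same occurrence sequences, and that alike places hold equally many tokens after
each of them. This number is at most $b$, because $N$ is $b$-bounded. Hence
alike places block the same transitions, and the two nets enable the same
transitions. An enabled transition has no large weight, since otherwise some
place of $N$ would hold more than $b$ tokens before or after its firing. It
therefore acts identically on alike places, which completes the induction. In
particular, $N'$ is $b$-bounded.

\emph{Executions.} Let $\ell$ be an execution of either net. By
Proposition~\ref{prop:markings}, the labels of $\ell$ appear in an occurrence
sequence, so they have no large weights. Thus alike places have the same flows
on $\ell$. By Proposition~\ref{prop:flows}, $\ell$ is an execution of both nets.

\emph{Causal orders.} Let $\ell$ be such an execution, covered by paths
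$Q_1,\dots,Q_c$. We use Proposition~\ref{prop:flows} again. Flows for $N'$ that
cover the Hasse edges extend to flows for $N$, by giving the deleted places
arbitrary flows. Conversely, take flows for $N$ that cover the Hasse edges. In a
class that lost no member, keep them. In every other class, use
Lemma~\ref{lem:path} to give the $i$-th kept member a flow containing every edge
of $Q_i$ that occurs in any flow of that class. Each Hasse edge lies on some
$Q_i$, so it is still covered. Hence $\ell$ is a causal order of $N$ if and only
if it is one of $N'$.

Finally, only finitely many places have $p_0\le b$ and weights at most $b+c$. So
only finitely many nets consist of at most $\min(r,c)$ copies of each of them.
To test such a net for $b$-boundedness, explore its reachable markings, and stop
if some place exceeds $b$. \qed
\end{proof}

\section{Proofs of the Main Results}\label{sec:main}

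Theorems~\ref{thm:synthesis}--\ref{thm:contracts} are instances of one lemma,
which plays the role of the Separation Lemma of \cite{dOO14}. The proof given
there constructs one minimal net and then tests it. Minimal nets need not all
have the same causal behavior, so we test first and minimize afterwards.

\begin{lemma}[Separation]\label{lem:separation}
Given regular sets $\PO,\QO\subseteq\PO(c,T)$, one can decide whether some
$(b,r)$-bounded net $M$ satisfies
\begin{equation}\label{eq:between}
\PO\subseteq\PO_\sem(M,c)\subseteq\QO .
\end{equation}
If so, one can construct such a net that is $c$-$\sem$-minimal for $\PO$.
\end{lemma}

\begin{proof}
Using Lemmas~\ref{lem:behavior} and~\ref{lem:boolean}, select the nets in the
list of Lemma~\ref{lem:list} that satisfy \eqref{eq:between}. If there is none,
then by Lemma~\ref{lem:list} no $(b,r)$-bounded net satisfies
\eqref{eq:between}. Otherwise compare the $c$-behaviors of the selected nets,
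and return a net $M$ whose $c$-behavior is minimal among them under inclusion.

Suppose that a $(b,r)$-bounded net $M'$ had
$\PO\subseteq\PO_\sem(M',c)\subsetneq\PO_\sem(M,c)$. Then $M'$ would satisfy
\eqref{eq:between}, so a listed net with the same $c$-behavior would have been
selected. This contradicts the choice of $M$. \qed
\end{proof}

All sets of partial orders below are effectively regular, by
Lemmas~\ref{lem:boolean}, \ref{lem:spec} and~\ref{lem:behavior}.

\paragraph{\textbf{Proof of Theorem~\ref{thm:verification}:}}
Apply Lemma~\ref{lem:boolean} to $\PO_\sem(N,c)$ and $\PO(c,T,\varphi)$. \qed

\paragraph{\textbf{Proof of Theorem~\ref{thm:synthesis}:}}
Apply Lemma~\ref{lem:separation} with $\PO=\PO(c,T,\varphi)$ and
$\QO=\PO(c,T)$, for which $\lang(\QO)=W$. \qed

\paragraph{\textbf{Proof of Theorem~\ref{thm:safest}:}}
Apply Lemma~\ref{lem:separation} with $\PO=\PO(c,T,\varphi)\cap\PO_\sem(N,c)$ and
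$\QO=\PO_\sem(N,c)$. If $N$ is $(b,r)$-bounded, then $M=N$ satisfies
\eqref{eq:between}, so a net is returned. \qed

\paragraph{\textbf{Proof of Theorem~\ref{thm:repair}:}}
Apply Lemma~\ref{lem:separation} with $\PO=\PO(c,T,\varphi)\cap\PO_\sem(N,c)$ and
$\QO=\PO(c,T,\psi)$. \qed

\paragraph{\textbf{Proof of Theorem~\ref{thm:contracts}:}}
Apply Lemma~\ref{lem:separation} with $\PO=\PO(c,T,\varphi^{\mathit{yes}})$ and
$\QO=\PO(c,T,\neg\varphi^{\mathit{no}})$. \qed

\section{Conclusion}

The five theorems of \cite{dOO14} follow from two facts about $c$-behaviors. The
$c$-behavior of a bounded net is a regular set under a word encoding that does
not depend on the net. And for given $T$, $b$ and $c$, a computable finite list
of nets realizes all these behaviors, even when places may be repeated without
limit. Our aim has been a simple proof of computability. The algorithms
translate MSO formulas into automata and search exhaustively, and we claim no
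gain in running time.

\begin{thebibliography}{99}

\bibitem{AM13}
F.~Avellaneda and R.~Morin.
Checking partial-order properties of vector addition systems with states.
In \emph{ACSD 2013}. IEEE, 2013.
See also the report \emph{Vector addition systems with states vs.\ Petri nets},
hal-00686444.

\bibitem{BD98}
E.~Badouel and P.~Darondeau.
Theory of regions.
In \emph{Lectures on Petri Nets I}, LNCS 1491. Springer, 1998.

\bibitem{Buchi60}
J.~R. B\"uchi.
Weak second-order arithmetic and finite automata.
\emph{Z. Math. Logik Grundlagen Math.}, 6:66--92, 1960.

\bibitem{dOO10}
M.~de~Oliveira~Oliveira.
Hasse diagram generators and Petri nets.
\emph{Fundam. Inform.}, 105(3):263--289, 2010.

\bibitem{dOO12}
M.~de~Oliveira~Oliveira.
Canonizable partial order generators.
In \emph{LATA 2012}. Springer, 2012. Extended version: arXiv:1009.5341.

\bibitem{dOO13}
M.~de~Oliveira~Oliveira.
Subgraphs satisfying MSO properties on $z$-topologically orderable digraphs.
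In \emph{IPEC 2013}. Springer, 2013.

\bibitem{dOO14}
M.~de~Oliveira~Oliveira.
Automated verification, synthesis and correction of concurrent systems via MSO
logic. arXiv:1402.2698, 2014.

\bibitem{dOO16}
M.~de~Oliveira~Oliveira.
Causality in bounded Petri nets is MSO definable.
In \emph{WoLLIC 2016}. Springer, 2016.

\bibitem{dOO22}
M.~de~Oliveira~Oliveira.
Synthesis and analysis of Petri nets from causal specifications.
In \emph{CAV 2022}. Springer, 2022.

\bibitem{DR95}
V.~Diekert and G.~Rozenberg, editors.
\emph{The Book of Traces}. World Scientific, 1995.

\bibitem{Elgot61}
C.~C. Elgot.
Decision problems of finite automata design and related arithmetics.
\emph{Trans. Amer. Math. Soc.}, 98:21--51, 1961.

\bibitem{GR83}
U.~Goltz and W.~Reisig.
The non-sequential behaviour of Petri nets.
\emph{Information and Control}, 57:125--147, 1983.

\bibitem{Hall35}
P.~Hall.
On representatives of subsets.
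\emph{J. London Math. Soc.}, 10:26--30, 1935.

\bibitem{JLD05}
G.~Juh\'as, R.~Lorenz, and J.~Desel.
Can I execute my scenario in your net?
In \emph{ICATPN 2005}, LNCS 3536, pages 289--308. Springer, 2005.

\bibitem{LJBDM09}
R.~Lorenz, G.~Juh\'as, R.~Bergenthum, J.~Desel, and S.~Mauser.
Executability of scenarios in Petri nets.
\emph{Theoret. Comput. Sci.}, 410(12--13):1190--1216, 2009.

\bibitem{Madhusudan01}
P.~Madhusudan.
Reasoning about sequential and branching behaviours of message sequence graphs.
In \emph{ICALP 2001}. Springer, 2001.

\bibitem{Thomas90}
W.~Thomas.
On logical definability of trace languages.
In \emph{Proc. ASMICS Workshop}, Report TUM-I9002. TU M\"unchen, 1990.

\bibitem{Trakh61}
B.~A. Trakhtenbrot.
Finite automata and the logic of monadic predicates.
\emph{Dokl. Akad. Nauk SSSR}, 140:326--329, 1961.

\bibitem{EJ13}
C.~von Essen and B.~Jobstmann.
Program repair without regret.
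In \emph{CAV 2013}. Springer, 2013.

\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Propositions}\label{app}

\paragraph{\textbf{Proof of Proposition~\ref{prop:flows}:}}
Suppose that $\ell$ contains the causal order of a process with the same labeled
events. Associate with each condition a pair $(u,v)$. Here $u$ is its immediate
predecessor, or $\bot$ if it has none, and $v$ is its immediate successor, or
$\top$ if it has none. Then $u<v$, and by Definition~\ref{def:process} the pairs
of the conditions labeled $p$ form a $p$-flow.

Conversely, let $(f_p)_{p\in P}$ be flows on $\ell$. For each pair $(u,v)$ of
$f_p$ create a condition labeled $p$, with an edge from $u$ unless $u=\bot$ and
an edge to $v$ unless $v=\top$. The graph is acyclic because $u<v$, and it is a
process by Definition~\ref{def:flow}.

In both directions, the causal order of the process is the transitive closure of
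the set $R$ of flow pairs in $V\times V$. Since $R$ is contained in the order of
$\ell$, so is its closure. The two are equal if and only if $R$ contains every
Hasse edge of $\ell$. \qed

\paragraph{\textbf{Proof of Proposition~\ref{prop:markings}:}}
Let $m_i(p)$ be the number of pairs $(u,v)$ of $f_p$ with $u\le i<v$. Then
$m_0(p)=p_0$. For $1\le i\le n$, the $\takes_p(t_i)$ pairs that end at $i$ are
all counted by $m_{i-1}(p)$, so $t_i$ is enabled at $m_{i-1}$. Passing from
$i-1$ to $i$ removes these pairs from the count and adds the $\puts_p(t_i)$
pairs that start at $i$. Thus $m_i$ results from firing $t_i$ at $m_{i-1}$. \qed

\paragraph{\textbf{Proof of Proposition~\ref{prop:words}:}}
Let $\ell$ be covered by paths $Q_1,\dots,Q_c$. Number its vertices $1,\dots,n$
along a linear extension. Let $t_i$ be the label of $i$, and let $I_i$ be the
nonempty set of all $k$ such that $Q_k$ passes through $i$. In the resulting
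word $w$, the relation $\lhd$ contains every Hasse edge of $\ell$. It is also
contained in the order of $\ell$, since vertices on a common path are
comparable. Hence $\ell_w=\ell$.

Conversely, let $w\in W$. For each $k$, the set $C_k=\{i\mid k\in I_i\}$ is a
chain of $\ell_w$. Extend it to a maximal chain $Q_k$, which is a path of Hasse
edges. Every vertex lies in some $C_k$. A Hasse edge $(i,j)$ must belong to the
generating relation $\lhd$, so $i$ and $j$ lie in a common $C_k$. No vertex lies
between them, so they are consecutive in $Q_k$. Thus $Q_1,\dots,Q_c$ cover
$\ell_w$. \qed

\end{document}
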